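# When Can an Anchor Separate Personalization from Shortcuts? A Smoothness Threshold and Minimax Rates for Personalized Federated Invariant Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated invariant learning, a client must keep its own invariant features and drop its shortcuts after seeing only one environment. Tang et al. (2024b) proposed telling them apart by their dependence on a globally invariant *anchor*. For binary labels, a known scalar anchor and unknown nonlinear mixing, we show that this is governed by two Hölder exponents along the anchor: a non-integer $\alpha$ for the personalized mechanism and $\beta$ for the mixing.

If $\beta>\alpha$, an arbitrarily small random perturbation of any positive-density mechanism almost surely makes the optimal personalized invariant predictor identifiable from one client. This requires overlapping classes, connected shortcut support and a known number of personalized features. If $\beta\le\alpha$, single-client identification fails for every invertible model with sufficiently smooth, informative features in at least three latent dimensions.

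We then quantify the transition for $\alpha<\beta\le1$, a finite class of nonlinear encoders containing the true one, an exponential-family response of roughness $\alpha$, and logistic heads. With $N$ clients and $n$ samples per client and class, we attain squared error of order
$$(Nn^2)^{-\frac{\beta-\alpha}{1+3\alpha+\beta}}+n^{-\frac{\min(2\alpha,\beta)}{1+2\alpha}}.$$
This rate is minimax optimal when $N=1$ or $\beta\ge2\alpha$.

## 1. Introduction

A classifier rewarded only for training accuracy will use any cue that predicts the label, including cues that stop working after deployment (Geirhos et al., 2020). Suppose a hospital images its sickest patients with a portable scanner. A diagnostic model can succeed by recognizing the scanner, and it fails when the routine changes. Invariant learning (IL) exposes such shortcuts by comparing several training environments.

Personalized federated learning (PFL) makes this comparison ambiguous. A client's stable individual traits differ from those of other clients, and so do its shortcuts. Tang et al. (2024b) proposed a way out in their method FedPIN. The federation first learns an anchor, a feature that is invariant for everyone. Given the label, personalized features depend on the anchor and shortcuts do not. This raises a question: **Does the anchor determine the personalized invariant predictor under nonlinear mixing, and from how much data?**

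Dependence alone is not enough. Let $A$ be the anchor, $C=A+Y+\varepsilon_1$ a personalized feature and $S=2Y+\varepsilon_2$ a shortcut, with independent standard Gaussian noises. The same inputs $(A,C,S)$ are explained by the personalized feature $A+S$ and the shortcut $C-A$. Both explanations have the proposed dependence pattern, but their invariant predictors differ. Hence the recovery guarantee in Theorem 4.5 of Tang et al. (2024b) cannot follow from the causal graph alone, for any choice of weights based on training data.

The obstacle is that the anchor is part of the input. An encoder can subtract the anchor's effect from a personalized feature, or add a false effect to a shortcut. However, a smooth encoder can forge only smooth effects, so sufficiently fine variation along the anchor must come from the personalized mechanism. Our contributions develop this observation:

- **A sharp identification threshold (Theorem 4.3).** If the mixing is smoother along the anchor than the mechanism, one environment almost surely suffices after an arbitrarily small random perturbation. We assume positive mechanism densities, class overlap, connected shortcut support and a known feature dimension. Without the smoothness gap, single-client identification fails for every nondegenerate invertible model in latent dimension at least three.
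- **A federated estimator (Theorem 4.6).** For a finite realizable encoder class $\mathcal H$, a rough exponential-family response and logistic heads, the sample complexity is polynomial in the inverse error and linear in $\log|\mathcal H|$. The input and shortcut dimensions do not otherwise enter. No environment labels or test data are used.
- **A lower bound (Theorem 4.8).** In that model, our rate is optimal in $n$ and $N$ when $N=1$ or $\beta\ge2\alpha$. The effective sample size for removing shortcuts is $Nn^2$, the number of within-client pairs.

## 2. Related Work

**Invariant Learning (IL).** IRM (Arjovsky et al., 2019) and its analyses (Rosenfeld et al., 2021; Chen et al., 2022) compare multiple environments, as does the recent learnability study of Zhou et al. (2026). ZIN (Lin et al., 2022) infers environments from auxiliary information. In PFL, FedSDR (Tang et al., 2024a) assumes linear structure and environment labels. We take the causal model and the anchor from FedPIN (Tang et al., 2024b).

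**Identifiable Representations.** Nonlinear ICA becomes identifiable when an auxiliary variable modulates the sources (Hyvärinen & Morioka, 2016; Khemakhem et al., 2020). Our exponential-family assumption comes from this work. There, the auxiliary variable does not enter the mixing, whereas an anchor does. Finite-sample results exist with auxiliary variables (Jiang, 2026) and with several interventions (Lee et al., 2026).

The closest single-distribution results contrast singular densities with smoother mixing. Barin-Pacela et al. (2024) use discontinuities, and Manring & Huang (2026) use kinks and analytic mixing. Our conditional feature densities may be smooth, and the comparison is between two arbitrary Hölder exponents. To our knowledge, neither this threshold nor the resulting rate was known.

**Identification by Scale.** Separating a rough signal from a smooth nuisance underlies regression discontinuity (Hahn et al., 2001) and work on spatial confounding (Paciorek, 2010; Datta & Stein, 2025). Gao & Wang (2023) use a nonlinear first stage in place of an exclusion restriction. In those problems the regressors are observed.

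We also use measure-preserving maps to show non-identifiability (Hyvärinen & Pajunen, 1999), pair statistics for quadratic functionals (Bickel & Ritov, 1988), and median-of-means tournaments (Lugosi & Mendelson, 2020).

## 3. Problem Formulation

**Notations.** There are $N$ clients, and we drop the index $u$ when discussing one of them. The label $Y\in\{0,1\}$ has equal class probabilities. We write $\mathbb P_y$ and $\mathbb E_y$ for the training law of the input and the training expectation given $Y=y$. The norm $|\cdot|$ is Euclidean or Frobenius, and $\mathcal K=[-1,1]^k$.

### 3.1. Causal Setup

The anchor $A\in[0,1]$ is a known scalar function of the global invariant features. The vector $C\in\mathcal K$ collects the client's remaining invariant features, which we call personalized. The variable $S$ is the shortcut. Appending the anchor to the input, the model is
$$X=(A,f(A,C,S)),\qquad (A,C)\perp\!\!\!\perp S\mid Y,\qquad h^\star(X)=C\ \text{ a.s.}\tag{1}$$
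The mixing $f$ and the encoder $h^\star$ are unknown. The *mechanism* is the law of $(A,C)$ given $Y$. A change of environment alters only the law $q_y$ of $S$ given $Y=y$. Each client trains in one environment.

**Definition 3.1 (Optimal Personalized Invariant Predictor).** For $x=(a,v)$, let
$$\eta(x)=\Pr(Y=1\mid A=a,\ C=h^\star(x)).$$
This is the Bayes predictor based on all invariant features. Its risk is the same in every environment.

### 3.2. Smoothness Along the Anchor

For $\beta\le1$, let $\mathcal C^\beta$ consist of the functions that satisfy
$$|F(a,z)-F(a',z')|\le\Lambda\,(|a-a'|^\beta+|z-z'|)$$
on each bounded set, for some $\Lambda$. For $\beta>1$, it is the usual local Hölder class in $(a,z)$. These classes are closed under products, under compositions $F(a,G(a,z))$, and under integrating some coordinates of $z$ against a compactly supported law.

**Definition 3.2 (Regularity).**

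- A model is *$\beta$-regular* if $S$ is a bounded Euclidean vector and $f,h^\star\in\mathcal C^\beta$.
- A mechanism is *$\alpha$-regular* if $A$ has a positive density in each class and $C$ has conditional density proportional to $e^{\ell_y(a,c)}$ on $\mathcal K$, with $\ell_y,\nabla_c\ell_y\in\mathcal C^\alpha$.

Throughout, $\alpha>0$ is not an integer. Fix a compactly supported orthonormal wavelet $\psi$ with $\lceil\alpha\rceil$ continuous derivatives that is orthogonal to polynomials of degree at most $\lfloor\alpha\rfloor$ (Daubechies, 1992). For $J=(j,b)$, put $\psi_J(a)=2^{j/2}\psi(2^ja-b)$. Let $\mathcal J_j(I)$ index the level-$j$ wavelets supported in an interval $I$. Define
$$W(a)=\sum_{j\ge0}\ \sum_{J\in\mathcal J_j([0,1])}2^{-j(\alpha+1/2)}\,\xi_J\,\psi_J(a),\tag{2}$$
where the $\xi_J$ are independent and uniform on $\{-1,1\}^k$.

We use two standard facts (Meyer, 1992). Every subseries of (2) has $\alpha$-Hölder norm bounded by a deterministic constant. Conversely, a function with $\alpha$-Hölder norm at most one has level-$j$ coefficients $O(2^{-j(\alpha+1/2)})$.

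## 4. Methodology

We first strengthen the causal signature "$C$ depends on $A$" to a property that a regular encoder cannot forge. Proofs are in the appendices.

**Definition 4.1.** A mechanism is *$\beta$-responsive* if, for every real-valued $G\in\mathcal C^\beta$,
$$\mathbb E_0[G(A,C)\mid A]=0\quad\Longrightarrow\quad\mathbb E_0[G(A,C)\,C\mid A]=0.$$

**Lemma 4.2.** *Take a $\beta$-regular model with a $\beta$-responsive mechanism. Let another $\beta$-regular model have the same $\mathbb P_0$ and personalized features $\tilde C=\tilde h(X)$, of any dimension. Then $C=\phi(A,\tilde C)$ holds $\mathbb P_0$-almost surely for some $\phi\in\mathcal C^\beta$.*

Thus no regular explanation of the data can treat part of a responsive feature as a shortcut.

### 4.1. Identification: The Smoothness Threshold

**Theorem 4.3.** *Fix an $\alpha$-regular mechanism.*

**(a)** *Let $\beta>\alpha$ and $\sigma>0$, and replace $\ell_0(a,c)$ by $\ell_0(a,c)+\sigma\langle W(a),c\rangle$. With probability one, the new mechanism is $\beta$-responsive and the following holds.*

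*Take any $\beta$-regular model with this mechanism in which $q_0$ has connected support and $\mathbb P_1\ll\mathbb P_0$. Every $\beta$-regular model with at most $k$ personalized coordinates and the same law of $(X,Y)$ has the same predictor $\eta$, almost surely.*

**(b)** *Let $\beta\le\alpha$. Take any $\beta$-regular model with the given mechanism such that:*

- *$S$ has smooth positive class-conditional densities on $[-1,1]^d$, with $k+d\ge3$;*
- *$f$ has a left inverse in $\mathcal C^\beta$, recovering $(c,s)$ from the input;*
- *$C\not\perp\!\!\!\perp Y\mid A$ and $S\not\perp\!\!\!\perp Y$.*

*Then another $\beta$-regular model has the same latent laws and the same law of $(X,Y)$, but its predictor $\eta$ differs with positive probability.*

The perturbed mechanism in (a) is still $\alpha$-regular, so both parts concern the same class of mechanisms. The probability-one event is common to all mixings and shortcut laws, and the competing model need not be responsive. For example, (a) covers ReLU networks of every size when $\alpha<1$, and infinitely differentiable mixings and encoders for every $\alpha$.

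### 4.2. Local Objective: Measuring the Anchor Response

For finite samples we use the following model.

**Assumption 4.4.** Let $0<\alpha<1$, $0<\beta\le1$ and $L\ge1$. Let $\mathcal H$ be a finite class of maps from inputs to $\mathcal K$. Each client satisfies (1) and holds $n$ inputs from each class, all drawn independently. Moreover:

- **(A1) Overlap.** $A$ is uniform under $\mathbb P_0$, and $\mathbb P_1\le L\,\mathbb P_0$.
- **(A2) Encoders.** All clients share one $h^\star\in\mathcal H$. For every $h\in\mathcal H$, the average $\bar h(a,c)=\mathbb E_0[h(X)\mid A=a,C=c]$ satisfies $|\bar h(a,c)-\bar h(a',c)|\le L|a-a'|^\beta$.
- **(A3) Mechanism.** In class 0, $C$ has conditional density $p(c\mid a)\propto\exp(\ell(a,c)+\langle\theta(a),c\rangle)$ with respect to some measure on $\mathcal K$. Here $\ell(\cdot,c)$ is $\beta$-Hölder and $\theta$ is $\alpha$-Hölder, both with constant $L$. Also $\mathrm{Cov}_0(C\mid A=a)\succeq \mathrm{Id}/L$.
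- **(A4) Roughness.** Put $t_J=\int\theta\,\psi_J$. For every $j\ge1$ and dyadic interval $I$ with $2^j|I|\ge Lj$,
$$\sum_{J\in\mathcal J_j(I)}t_Jt_J^\top\succeq L^{-1}|I|\,2^{-2j\alpha}\,\mathrm{Id}.$$
- **(A5) Head.** The logit of $\eta$ is $\langle w(A),(1,C)\rangle$, where $|w|\le L$ and $w$ is $\alpha$-Hölder with constant $L$.

The objects $\ell,\theta,w,q_0,q_1$ are unknown and may differ across clients. Condition (A2) holds if $f$ is $\beta$-Hölder in $a$ and the encoders are Lipschitz, with suitable constants. It requires this smoothness only on average over $S$.

**Proposition 4.5.** *Let $\theta=\theta_0+\sigma W$, with $\sigma>0$ and any fixed $\alpha$-Hölder $\theta_0$. Then (A4) holds with probability tending to one as $L\to\infty$.*

Partition $[0,1]$ into dyadic *windows* of length $\Delta$, and fix a finer scale $\delta=2^{-j}$. For $J\in\mathcal J_j(I)$, Lemma B.1 shows that
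$$d_J(F):=\mathbb E_0[\psi_J(A)F(X)]\approx\mathrm{Cov}_0(F,C\mid A\in I)\;t_J.$$
The left side can be estimated without knowing $C$.

We use it to let an encoder $h'$ challenge an encoder $h$. Regress $h'$ on $h$ within each window. If $h$ is correct, the residual is uncorrelated with $C$ and has almost no response. If $h'$ is correct, the residual responds in proportion to what $h$ misses.

Formally, take three class-0 samples, or *folds*, each of size $n'$. On the first, write $\hat{\mathbb E}_IF=(n'\Delta)^{-1}\sum_i\mathbf 1\{A_i\in I\}F(X_i)$. In each window $I$:

1. Let $(\hat B,\hat b)$ minimize $\hat{\mathbb E}_I|h'-Bh-b|^2$ subject to $|B|\le kL$, taking both to be zero if the window is empty. Set $g=h'-\hat Bh-\hat b$ on this window.
2. Form $\hat{\mathbb E}_I[h'h'^\top]-\hat{\mathbb E}_I[h']\hat{\mathbb E}_I[h']^\top$. Raise its eigenvalues below $1/L$ to $1/L$, and call the inverse of the result $\hat M$. Set $z=\hat Mh'$ on this window.

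With $\hat{\mathbb E}^{(2)}$ and $\hat{\mathbb E}^{(3)}$ denoting averages over the other two folds, the client's score is
$$T_u(h,h')=\delta^{-2\alpha}\sum_I\sum_{J\in\mathcal J_j(I)}\big\langle\hat{\mathbb E}^{(2)}[\psi_J(A)g],\ \hat{\mathbb E}^{(3)}[\psi_J(A)z]\big\rangle-\frac1{2L}\hat{\mathbb E}^{(2)}|g|^2.\tag{3}$$

### 4.3. Algorithm: The Anchor Response Tournament

**Algorithm 1.** *Input:* $\mathcal H,\alpha,\beta,L$.

1. Let $m$ be the least odd integer above $4\log(40|\mathcal H|)$, and put $n'=\lfloor n/(6m)\rfloor$. Choose powers of two
$$\Delta\asymp (n')^{-1/(1+2\alpha)},\qquad\delta\asymp\big(N(n')^2\big)^{-1/(1+3\alpha+\beta)}.$$
2. Each client forms $m$ disjoint groups of three folds. It sends the score (3) for every group and every ordered pair of encoders.
3. The server averages over clients and takes the median over groups, obtaining $T(h,h')$. It broadcasts
$$\hat h\in\arg\min_{h\in\mathcal H}\max_{h'\in\mathcal H}T(h,h').$$
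4. Each client forms $\lfloor n/2\rfloor$ labeled examples from its unused inputs, choosing each label by a fair coin. In every window it fits a logistic head on $(1,\hat h)$ by projected stochastic gradient descent, as specified in Appendix B.4. This defines $\hat\eta_u$.

### 4.4. Theoretical Analysis

**Generalization Error Bound.** With expectations over each client's training inputs, define
$$\mathrm{err}_u=\mathbb E(\hat\eta_u(X)-\eta_u(X))^2,\qquad\mathrm{Err}=\frac1N\sum_u\mathrm{err}_u.$$

**Theorem 4.6.** *Under Assumption 4.4 with $\beta>\alpha$, put $\bar n=n/\log(2|\mathcal H|)$. With probability at least $0.9$, Algorithm 1 satisfies*
$$\mathrm{Err}\le K\Big[(N\bar n^2)^{-\frac{\beta-\alpha}{1+3\alpha+\beta}}+\bar n^{-\frac{\min(2\alpha,\beta)}{1+2\alpha}}\Big],$$
*where $K$ depends only on $k,L,\alpha,\beta$ and the wavelet.*

Minkowski's inequality and the invariance of the risk of $\eta_u$ give an out-of-distribution guarantee.

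**Corollary 4.7.** *In every test environment $e$ whose input law is at most $\Gamma$ times the client's training input law,*
$$\sqrt{\mathbb E^e(Y-\hat\eta_u)^2}\le\sqrt{\mathbb E(Y-\eta_u)^2}+\sqrt{\Gamma\,\mathrm{err}_u}.$$

**Minimax Lower Bound.**

**Theorem 4.8.** *Let $0<\alpha<1$ and $0<\beta\le1$, and let $L$ be sufficiently large. There are a two-element class $\mathcal H$ with $k=1$ and a constant $c_0>0$ with the following property. For all $n,N$ and every estimator, even one that sees all clients' data, some federation satisfying Assumption 4.4 has*
$$\mathrm{Err}\ge c_0\Big[(Nn^2)^{-\frac{(\beta-\alpha)_+}{1+3\alpha+\beta}}+n^{-\frac{2\alpha}{1+2\alpha}}\Big]$$
*with probability at least $1/4$. The second term remains necessary when $h^\star$ is revealed.*

**Remark 4.9.** For a fixed class size, the bounds match when $\beta\ge2\alpha$. They also match when $N=1$, because $\beta<2\alpha$ implies $\frac{\beta}{1+2\alpha}>\frac{2(\beta-\alpha)}{1+3\alpha+\beta}$. With $\beta_*=\alpha(2+5\alpha)/(1+\alpha)$, a single client therefore faces three regimes within $\beta\le1$.

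| Smoothness | Minimax squared error | Shortcut removal |
|---|---|---|
| $\beta\le\alpha$ | constant | impossible |
| $\alpha<\beta<\beta_*$ | $n^{-2(\beta-\alpha)/(1+3\alpha+\beta)}$ | dominates the error |
| $\beta\ge\beta_*$ | $n^{-2\alpha/(1+2\alpha)}$ | costs nothing in rate |

Collaboration can remove the cost in the middle regime. For $\alpha=1/2$ and $\beta=1$, the minimax rate is $(Nn^2)^{-1/7}+n^{-1/2}$. Order $n^{3/2}$ clients are then necessary and sufficient to match an oracle that knows the encoder.

## 5. Conclusion

In the models studied here, an anchor separates personalization from shortcuts when the personalized mechanism varies along it more roughly than the mixing can. The size of this gap sets the statistical cost.

The results have four main limitations. The anchor is assumed exact. The tournament enumerates pairs of encoders, so it is not computationally efficient. The lower bound uses the averaged smoothness in (A2), and pointwise smoothness might permit faster rates. Finally, the bounds can differ when $N$ grows and $\alpha<\beta<2\alpha$.

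## A. Identification

### A.1. Proof of Lemma 4.2

Use tildes for the second model, and regard $C=h^\star(X)$ and $\tilde C=\tilde h(X)$ as functions of $X$. Define
$$\phi(a,\tilde c)=\int h^\star(a,\tilde f(a,\tilde c,s))\,\tilde q_0(ds),\qquad g(x)=h^\star(x)-\phi(a,\tilde h(x)).$$
Both functions belong to $\mathcal C^\beta$. Conditional independence in the second model gives $\phi(A,\tilde C)=\mathbb E_0[C\mid A,\tilde C]$. Hence
$$\mathbb E_0[g\mid A]=0,\qquad\mathbb E_0\langle g,C\rangle=\mathbb E_0|g|^2.$$

In the first model, $\mathbb E_0[g\mid A=a,C=c]=\int g(a,f(a,c,s))\,q_0(ds)$ also belongs to $\mathcal C^\beta$. Applying responsiveness to each of its coordinates gives $\mathbb E_0\langle g,C\rangle=0$. Therefore $g=0$ almost surely. ∎

### A.2. Proof of Theorem 4.3(a)

**The probability-one event.** Fix a rational $a_0\in(0,1)$. For large $j$, the wavelet $J(j)=(j,\lfloor2^ja_0\rfloor)$ is supported in $[0,1]$, within $O(2^{-j})$ of $a_0$. Set
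$$D_jF=2^{j(\alpha+1/2)}\int F\,\psi_{J(j)}.$$
This functional annihilates polynomials of degree at most $\lfloor\alpha\rfloor$. It is $O(1)$ on functions that are $O(|a-a_0|^\alpha)$, and $o(1)$ on functions that are $o(|a-a_0|^\alpha)$. By orthonormality, $D_jW=\xi_{J(j)}$.

The functions $c\mapsto D_j\ell_0(\cdot,c)$ are therefore uniformly bounded. Choose a subsequence along which they converge weakly in $L^2(\mathcal K)$ to some $\chi$. This choice does not depend on $W$. Almost surely, every vector in $\{-1,1\}^k$ occurs as $\xi_{J(j)}$ infinitely often along the subsequence. We work on the event that this holds for every rational $a_0$.

**Responsiveness.** Put $\ell=\ell_0+\sigma\langle W,c\rangle$, and let $G\in\mathcal C^\beta$ satisfy $\mathbb E_0[G\mid A]=0$. By continuity,
$$\int_{\mathcal K}G(a,c)e^{\ell(a,c)}dc=0\quad\text{for all }a.\tag{4}$$
Write $\ell=P+R$, where $P$ is the Taylor polynomial in $a$ at $a_0$ of degree $\lfloor\alpha\rfloor$. Then $R=O(|a-a_0|^\alpha)$, and uniformly in $c$,
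$$Ge^\ell=Ge^P+G(a_0,c)e^{\ell(a_0,c)}R+o(|a-a_0|^\alpha).$$
Since $\beta>\alpha$, the term $Ge^P$ is a polynomial in $a$ of degree at most $\lfloor\alpha\rfloor$ plus $o(|a-a_0|^\alpha)$. Also $D_jR=D_j\ell$. Applying $D_j$ to (4) thus gives
$$\int G(a_0,c)e^{\ell(a_0,c)}\big[D_j\ell_0(\cdot,c)+\sigma\langle\xi_{J(j)},c\rangle\big]dc\longrightarrow0.$$

Passing to further subsequences, the integral vanishes when the bracket is replaced by $\chi(c)+\sigma\langle v,c\rangle$, for each $v\in\{-1,1\}^k$. Subtracting these identities for vectors $v$ that differ in one coordinate gives
$$\int G(a_0,c)e^{\ell(a_0,c)}\,c\,dc=0.$$
Continuity extends this from rational $a_0$ to all $a$. The mechanism is responsive.

**Uniqueness of the predictor.** Pad the competitor's $\tilde C$ with zeros so that it lies in $\mathbb R^k$. By Lemma 4.2, continuity and the full support of $(A,C)$,
$$\phi\big(a,\tilde h(a,f(a,c,s))\big)=c\qquad\text{for all }(a,c)\in[0,1]\times\mathcal K,\ s\in\operatorname{supp}q_0.$$
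For fixed $a$, the map $\phi(a,\cdot):\mathbb R^k\to\mathbb R^k$ is locally Lipschitz. By the area formula, almost every $c$ has a countable preimage (Evans & Gariepy, 1992, §3.3). That preimage contains the connected set
$$\{\tilde h(a,f(a,c,s)):s\in\operatorname{supp}q_0\},$$
which must therefore be a single point. Since $C$ has a conditional density, $\tilde C$ is $\mathbb P_0$-almost surely a function of $(A,C)$.

Both functional relations also hold under $\mathbb P_1\ll\mathbb P_0$. So $(A,C)$ and $(A,\tilde C)$ generate the same $\sigma$-field up to null sets, and they give the same conditional law of $Y$. ∎

### A.3. Proof of Theorem 4.3(b)

Write $z=(c,s)$ and $\rho_y(a,z)=e^{\ell_y(a,c)}q_y(s)$. Then
$$\lambda:=\log(\rho_1/\rho_0)=\lambda_C(a,c)+\lambda_S(s),$$
where $\lambda_C=\ell_1-\ell_0$ and $\lambda_S=\log(q_1/q_0)$.

By the dependence assumptions, there is an interior point $(a^*,z^*)$ at which $\partial_{c_i}\lambda_C\ne0$ and $\partial_{s_l}\lambda_S\ne0$ for some $i,l$. Add any third coordinate of $z$, and let $\nabla$ act on these three coordinates. At this point, $\nabla\lambda_C$ and $\nabla\lambda_S$ are linearly independent. Choose a smooth $\chi(z)$, compactly supported in the open cube, whose gradient at $z^*$ lies outside their span. Define
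$$v=\rho_0^{-1}\,\nabla\lambda\times\nabla\chi,$$
with all other components zero.

The fields $\rho_0v=\operatorname{curl}(\lambda\nabla\chi)$ and $\rho_1v=\operatorname{curl}(e^\lambda\nabla\chi)$ are divergence-free. The field $v$ is compactly supported and Lipschitz in $z$. By Liouville's theorem, its flow $\Psi_t(a,\cdot)$ preserves the law of $(C,S)$ given $A=a$ in both classes. Since $v\in\mathcal C^\alpha$, the flow is in $\mathcal C^\alpha\subseteq\mathcal C^\beta$. This follows from Grönwall's inequality, applied after differentiating the flow equation if $\alpha>1$.

Use the mixing $\tilde f(a,z)=f(a,\Psi_t(a,z))$. Its encoder applies the left inverse of $f$, then $\Psi_{-t}$, and keeps the $c$-component. This model is $\beta$-regular and has the same latent and observed laws.

At the input $(a,f(a,z))$, the two invariant logits differ by $\lambda_C(a,\Psi_{-t}(a,z))-\lambda_C(a,z)$. At $(a^*,z^*)$ and $t=0$, the derivative of this difference in $t$ is
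$$-\rho_0^{-1}(\nabla\lambda_S\times\nabla\chi)\cdot\nabla\lambda_C\ne0.$$
For small $t\ne0$, the logits therefore differ on an open set of latent values, which has positive probability. ∎

## B. Generalization Error Bound

Implicit constants depend only on $k,L,\alpha,\beta,\psi$, except in B.1. We write $\mathbb E_I$, $\mathrm{Cov}_I$ and $\|\cdot\|_I$ for the expectation, covariance and $L^2$ norm under $\mathbb P_0$ given $A\in I$. Thus $\|g\|^2:=\mathbb E_0|g|^2=\sum_I\Delta\|g\|_I^2$.

### B.1. Proof of Proposition 4.5

The vectors $\tau_J=2^{j(\alpha+1/2)}t_J$ are independent and uniformly bounded, and $\mathbb E\,\tau_J\tau_J^\top\succeq\sigma^2\mathrm{Id}$. For large $L$, each interval in (A4) has
$$|\mathcal J_j(I)|\ge2^j|I|/2\ge Lj/2.$$
Apply Hoeffding's inequality to each matrix entry. The average of $\tau_J\tau_J^\top$ over $\mathcal J_j(I)$ is at least $\sigma^2\mathrm{Id}/2$, except with probability $2k^2e^{-c'Lj}$, where $c'>0$ does not depend on $L$. This gives (A4) for that interval once $L\ge4/\sigma^2$. There are at most $2^{j+1}$ such intervals at level $j$, so the total failure probability tends to zero. ∎

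### B.2. The Response of an Encoder

From now on $\beta>\alpha$. Put
$$r=\delta^{\beta-\alpha}+\Delta^\beta,\qquad\varrho=r+\Delta^{2\alpha},\qquad\tau_J=\delta^{-\alpha-1/2}t_J=O(1).$$
The quantity $\varrho$ has the order claimed in Theorem 4.6. We may assume that $n'$ exceeds a large constant, since otherwise the theorem follows from $\mathrm{Err}\le1$.

Our choices give $\Delta\gtrsim\delta^{(1+3\alpha+\beta)/(2+4\alpha)}$, and this exponent is less than one. Hence $\Delta/\delta\ge Lj$, so (A4) gives
$$\frac\delta\Delta\sum_{J\in\mathcal J_j(I)}\tau_J\tau_J^\top\succeq\frac{\mathrm{Id}}L.\tag{5}$$
We also have $|\mathcal J_j(I)|\le\Delta/\delta$ and $n'\delta^{1+2\alpha}\lesssim1$.

**Lemma B.1.** *On a window $I$, let $F$ be an affine function of two encoders in $\mathcal H$, with bounded coefficients. For $J\in\mathcal J_j(I)$,*
$$e_J(F):=\delta^{-\alpha-1/2}d_J(F)=\mathrm{Cov}_I(F,C)\,\tau_J+O(r+\Delta^\alpha\|F\|_I).$$

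*Proof.* Fix $a_J$ in the support of $\psi_J$. For $a$ in that support, expanding the exponential and its normalizer in (A3) gives
$$\frac{p(c\mid a)}{p(c\mid a_J)}=1+\big\langle\theta(a)-\theta(a_J),\ c-\mathbb E_0[C\mid A=a_J]\big\rangle+O(\delta^\beta+\delta^{2\alpha}).$$
Let $p_I$ and $\mu_I$ be the density and mean of $C$ given $A\in I$. By (A3) again, $p(c\mid a_J)=p_I(c)(1+O(\Delta^\alpha))$ and $\mathbb E_0[C\mid A=a_J]=\mu_I+O(\Delta^\alpha)$. Since $\int\psi_J=0$ and $\int|\psi_J|\lesssim\delta^{1/2}$,
$$\int\psi_J(a)p(c\mid a)\,da=\delta^{\alpha+1/2}p_I(c)\big[\langle\tau_J,c-\mu_I\rangle+O(\delta^{\beta-\alpha}+\Delta^\alpha)\big].\tag{6}$$

Now $d_J(F)$ is the integral of $\psi_J(a)\bar F(a,c)p(c\mid a)$, where $\bar F=\mathbb E_0[F\mid A,C]$. By (A2), replacing $\bar F(a,c)$ by $\bar F(a_J,c)$ changes it by $O(\delta^{\beta+1/2})$. Also by (A2),
$$\bar F(a_J,c)=\mathbb E_I[F\mid C=c]+O(\Delta^\beta).$$
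Integrating against (6) and using $\mathbb E_I|F|\le\|F\|_I\lesssim1$ proves the claim. ∎

### B.3. Analysis of the Tournament

Define the reconstruction errors
$$\epsilon_{u,I}(h)^2=\min_{|B|\le kL,\ b}\mathbb E_I|C-Bh-b|^2,\qquad\mathcal D(h)=\frac1N\sum_u\sum_I\Delta\,\epsilon_{u,I}(h)^2.$$

**Lemma B.2.** *Fix one group and one pair $(h,h')$, and let $\bar T=N^{-1}\sum_uT_u(h,h')$. With probability at least $0.9$:*

- *if $h=h^\star$, then $\bar T\le O(\varrho)$;*
- *if $h'=h^\star$, then $\bar T\ge\mathcal D(h)/(4L)-O(\varrho)$.*

*Proof.* The functions $g$ and $z$ are bounded, and Lemma B.1 applies to both.

**Step 1: the local regressions.** Let $\mathcal B$ consist of the constant $1$ and the coordinates of $h$ and $h'$. Define
$$\zeta_I=\sup\big\{|(\hat{\mathbb E}_I-\mathbb E_I)[FF']|:\ F\in\operatorname{span}\mathcal B,\ \|F\|_I\le1,\ F'\in\mathcal B\big\}.$$
For each fixed $F,F'$, the deviation has variance at most $1/(n'\Delta)$. Expanding $F$ in an orthonormal basis of the span gives
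$$\mathbb E\,\zeta_I^2\le\frac{(2k+1)^2}{n'\Delta}\lesssim\Delta^{2\alpha}.\tag{7}$$

The optimality conditions for the regression are $\hat{\mathbb E}_Ig=0$ and $\hat{\mathbb E}_I[gh^\top]=\lambda\hat B$. Here $\lambda\ge0$, and $\lambda=0$ unless $|\hat B|=kL$. Hence
$$\mathbb E_Ig=O(\zeta_I\|g\|_I),\qquad\mathrm{Cov}_I(g,h)=\lambda\hat B+O(\zeta_I\|g\|_I).\tag{8}$$

**Step 2: conditional means.** Given the first fold, the first term of (3) has mean $\sum_I\Delta Q_I$, where
$$Q_I=\frac\delta\Delta\sum_{J\in\mathcal J_j(I)}\langle e_J(g),e_J(z)\rangle.$$
Write $\Sigma_I=\mathrm{Cov}_I(C)\succeq\mathrm{Id}/L$ and $\mathcal E_I=r+(\zeta_I+\Delta^\alpha)\|g\|_I$.

*Suppose $h=h^\star$.* The matrix $B^\star=\mathrm{Cov}_I(h',C)\Sigma_I^{-1}$ has norm at most $kL$, and
$$\mathrm{Cov}_I(g,C)=(B^\star-\hat B)\Sigma_I.$$
Take the Frobenius product of the second identity in (8) with $B^\star-\hat B$. Since $\lambda\langle\hat B,B^\star-\hat B\rangle\le0$, we get $|B^\star-\hat B|\lesssim\zeta_I\|g\|_I$. Lemma B.1 now gives $e_J(g)=O(\mathcal E_I)$ and $e_J(z)=O(1)$. Thus
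$$Q_I=O(\mathcal E_I).\tag{9}$$

*Suppose $h'=h^\star$.* Raising the eigenvalues is a Frobenius projection onto a convex set containing $\Sigma_I$. Since $\hat M$ is bounded, $\hat M\Sigma_I=\mathrm{Id}+O(\min(\zeta_I,1))$. Lemma B.1 gives
$$e_J(z)=\tau_J+O\big(r+\Delta^\alpha+\min(\zeta_I,1)\big),\qquad e_J(g)=O(\|g\|_I+r).$$
Applying the lemma to $g$ once more,
$$\langle e_J(g),e_J(z)\rangle=\tau_J^\top\mathrm{Cov}_I(g,C)\tau_J+O(\mathcal E_I).$$
Since $C=g+\hat Bh+\hat b$, (8) yields
$$\mathrm{Cov}_I(g,C)=\mathbb E_I[gg^\top]+\lambda\hat B\hat B^\top+O(\zeta_I\|g\|_I).$$
The middle term is positive semidefinite. By (5),
$$Q_I\ge\|g\|_I^2/L-O(\mathcal E_I).\tag{10}$$

**Step 3: conditional variance.** The first term of (3) is $\delta^{-2\alpha}$ times a two-sample average with kernel
$$H(x,x')=\sum_J\psi_J(a)\psi_J(a')\langle g(x),z(x')\rangle.$$
Let $H_1(x)$ and $H_2(x')$ be its means over the other argument. The variance of the average is at most
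$$\frac{\mathbb EH_1^2+\mathbb EH_2^2}{n'}+\frac{\mathbb EH^2}{(n')^2}.$$
Only boundedly many level-$j$ wavelets overlap at any point, and each is $O(\delta^{-1/2})$. Together with orthonormality and Lemma B.1, this gives
$$\mathbb EH_1^2\lesssim\delta^{2\alpha}\|g\|^2,\qquad\mathbb EH_2^2\lesssim\sum_J|d_J(g)|^2\lesssim\delta^{2\alpha}(\|g\|^2+r^2),$$
$$\mathbb EH^2\lesssim\mathbb E_0\Big[|g|^2\sum_J\psi_J(A)^2\Big]\lesssim\|g\|^2/\delta.$$
The second term of (3) has variance $O(\|g\|^2/n')$.

Put $\mathcal G=N^{-1}\sum_u\|g_u\|^2$. By independence across clients and $n'\delta^{1+2\alpha}\lesssim1$, the variance of $\bar T$ given the first folds is
$$\lesssim\frac{\mathcal G+r^2}{N(n')^2\delta^{1+4\alpha}}\lesssim(\mathcal G+r^2)\varrho.$$

**Step 4: combination.** By Chebyshev's inequality, with probability at least $0.95$, $\bar T$ is within $\mathcal G/(8L)+O(\varrho)$ of its conditional mean.

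By (7) and Markov's inequality, with probability at least $0.95$, the average of $\zeta_I^2$ over clients and windows is $O(\varrho)$. On this event, Cauchy–Schwarz bounds the average of the errors in (9) and (10) by
$$O(r+\sqrt{\varrho\,\mathcal G})\le\mathcal G/(8L)+O(\varrho).$$

Finally, the second term of (3) contributes $-\mathcal G/(2L)$ to the conditional mean. So $\bar T\le O(\varrho)$ in the first case, and $\bar T\ge\mathcal G/(4L)-O(\varrho)$ in the second. In the second case $\mathcal G\ge\mathcal D(h)$, which completes the proof. ∎

The groups are independent. By Hoeffding's inequality, a median violates the conclusion of Lemma B.2 with probability at most $e^{-0.32m}$. At most $2|\mathcal H|$ pairs involve $h^\star$. Therefore, with probability at least $0.95$,
$$\frac{\mathcal D(\hat h)}{4L}-O(\varrho)\le T(\hat h,h^\star)\le\max_{h'}T(h^\star,h')\le O(\varrho).\tag{11}$$

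### B.4. The Heads and the Proof of Theorem 4.6

We use Lemma 1 of Rakhlin et al. (2012). Consider a $\mu$-strongly convex objective on a closed convex set, with unbiased stochastic gradients of second moment at most $M^2$. The $t$-th iterate of projected stochastic gradient descent with steps $1/(\mu t)$ has expected squared distance at most $4M^2/(\mu^2t)$ from the minimizer.

Condition on $\hat h$. Fix a client and a window, and abbreviate $\epsilon=\epsilon_{u,I}(\hat h)$. Let $\mathbb E^I$ denote expectation over both classes given $A\in I$. By (A1), it is comparable to $\mathbb E_I$ on nonnegative functions of $X$, and the window has probability of order $\Delta$.

If $\epsilon^2>1/(4L)$, the squared error on this window is at most $1\le4L\epsilon^2$. Otherwise, let $(B,b)$ attain $\epsilon$, and put $g=C-B\hat h-b$. The triangle inequality for standard deviations gives
$$B\,\mathrm{Cov}_I(\hat h)B^\top\succeq\mathrm{Id}/(4L).$$
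Both $B$ and $\mathrm{Cov}_I(\hat h)$ are bounded square matrices, so both have bounded inverses.

Put $\varphi=(1,\hat h)$, fix $a_I\in I$, and define $v_0$ by
$$\langle v_0,\varphi\rangle=\langle w(a_I),(1,B\hat h+b)\rangle.$$
Then $|v_0|\le R_1$ for some $R_1$ depending only on $k,L$. On the ball of radius $R_1$, the population logistic loss is $\mu$-strongly convex for some $\mu>0$ depending only on $k,L$. Algorithm 1 uses this ball and the steps $1/(\mu t)$.

Let $\eta_0$ be the logistic prediction with weights $v_0$. By (A5), $|\eta_0-\eta|\lesssim|g|+\Delta^\alpha$. The population gradient at $v_0$ is
$$\mathbb E^I[(\eta_0-\eta)\varphi]+\mathbb E^I[(\eta-Y)\varphi].$$
The first term is $O(\epsilon+\Delta^\alpha)$. The second is $O(\epsilon)$, because $\hat h=B^{-1}(C-b-g)$ and $\eta-Y$ is orthogonal to every function of $(A,C)$. By strong convexity, the constrained population minimizer is within $O(\epsilon+\Delta^\alpha)$ of $v_0$.

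The number $n_I$ of examples in the window is binomial, with $\mathbb E(n_I+1)^{-1}\lesssim1/(n\Delta)$. The expected squared error on the window is therefore
$$\lesssim\epsilon^2+\Delta^{2\alpha}+\frac1{n\Delta}.$$
Averaging over windows and clients gives $\mathbb E[\mathrm{Err}\mid\hat h]\lesssim\mathcal D(\hat h)+\varrho$. Combining (11) with Markov's inequality at level $0.05$ proves Theorem 4.6. ∎

## C. Minimax Lower Bound

Take inputs $X=(A,V_1,V_2)$ with $V_1,V_2\in\{-1,1\}$, and let $\mathcal H=\{V_1,V_2\}$. It suffices to prove each term of Theorem 4.8 separately. Constants here depend only on $\alpha,\beta,\psi$.

### C.1. The Cost of Removing Shortcuts

**Construction.** Fix a small constant $\sigma>0$ and a scale $\delta=2^{-j_*}$. Split $\sigma W=\kappa+\omega$ into the levels below $j_*$ and the remaining levels. Fix all signs in $\kappa$ to be $+1$. Draw the signs in $\omega$ independently for each client. For small $\sigma$, we have $|\kappa|,|\omega|\le1/20$. Put
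$$\epsilon=\tfrac14\,\delta^{(\beta-\alpha)_+}.$$

Let $A$ be uniform in both classes and let $C\in\{-1,1\}$. Generate $C$ and a noisy copy $C'$ as follows.

| Class | Mean of $C$ given $A=a$ | Probability that $C'=-C$ |
|---|---|---|
| $Y=0$ | $\kappa(a)+\omega(a)$ | $\epsilon/(1+C\kappa(a))$ |
| $Y=1$ | $1/2$ | $\epsilon/(1+C/2)$ |

In model 1, $(V_1,V_2)=(C,C')$. In model 2, $(V_1,V_2)=(C',C)$. Both have the form (1). The shortcut consists of a bit that equals $Y$ in training and an independent uniform variable that decides the flip.

**The assumptions hold for large $L$.**

- (A1): Given $A$, each outcome with $V_1\ne V_2$ has probability $\epsilon/2$ in class 1 and at least $\epsilon/4$ in class 0. The other two outcomes each have probability at least $1/4$ in class 0.
- (A2): We have $\mathbb E_0[C'\mid A=a,C=c]=c\,(1-2\epsilon/(1+c\kappa(a)))$. The $\beta$-Hölder constant of $\kappa$ is $O(\delta^{-(\beta-\alpha)_+})$, by summing over levels when $\beta>\alpha$. So this function has Hölder constant $O(1)$.
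- (A3): Take $\ell=0$ and $\theta=\operatorname{artanh}(\sigma W)$.
- (A4): The function $\theta-\sigma W$ has $\alpha$-Hölder norm $O(\sigma^3)$. Hence $|t_J|\ge\frac\sigma22^{-j(\alpha+1/2)}$ for every $J$ and every choice of signs.
- (A5): Every function of the binary variable $c$ is affine. The coefficients of the logit are bounded smooth functions of $\sigma W(a)$.

**Reduction to testing.** Bayes' rule gives $\eta>0.55$ when $C=1$ and $\eta<0.45$ when $C=-1$. Given an estimator, guess model 1 exactly when
$$\frac1N\sum_u\int_0^1\hat\eta_u(a,1,-1)\,da>\frac12.$$
The event $\{Y=1,\ V_1=1,\ V_2=-1\}$ has probability $\epsilon/4$ and is independent of $A$. By Jensen's inequality, a wrong guess implies $\mathrm{Err}\ge\epsilon/1600$.

**The models are hard to distinguish.** The class-1 data have the same fixed law in both models. For one client, let $M_1$ and $M_2$ be the laws of the class-0 data, averaged over the signs in $\omega$. Call a sample *discordant* if $V_1\ne V_2$. Let $M_0$ be obtained from $M_1$ by ordering the two bits of every discordant sample with a fair coin.

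The anchors and the unordered pairs of bits have the same law under $M_0$, $M_1$ and $M_2$. In model 1, direct calculation gives
$$\Pr(V_1\ne V_2\mid a,\omega)=\epsilon\Big(1-\frac{\kappa\omega}{1-\kappa^2}\Big),\qquad\mathbb E[V_1\mathbf 1\{V_1\ne V_2\}\mid a,\omega]=\frac{\epsilon\,\omega}{1-\kappa^2}.\tag{12}$$

Reveal the anchors and unordered pairs first, and then the orders of the discordant samples one at a time. A sign with mean $t$ has KL divergence at most $t^2$ from a fair sign. By Jensen's inequality, conditioning also on all the other samples can only increase the expected squared mean.

The law of one sample is affine in $\omega$. Given the other samples $D$, it therefore satisfies (12) with $\omega$ replaced by $\hat\omega=\mathbb E[\omega\mid D]$. The chain rule now gives
$$\mathrm{KL}(M_1\|M_0)\le2n\epsilon\;\mathbb E\int_0^1\hat\omega(a)^2da.\tag{13}$$

Write $\omega=\sum_Js_J\xi_J\psi_J$ with $s_J=\sigma2^{-j(\alpha+1/2)}$. Fix all signs except $\xi_J$, and let $p_\pm$ be the densities of $D$ for $\xi_J=\pm1$. By Jensen's inequality, with the expectations on the right taken over the other signs,
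$$\mathbb E\big(\mathbb E[\xi_J\mid D]\big)^2\le\mathbb E\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\mathbb E\int(\sqrt{p_+}-\sqrt{p_-})^2\lesssim n s_J^2.$$
For the last step, flipping $\xi_J$ changes the law of $(A,C)$ by $O(s_J^2)$ in squared Hellinger distance. The input is generated from $(A,C)$ by a rule that does not involve $\omega$, and squared Hellinger distance is subadditive over independent samples.

By orthonormality,
$$\mathbb E\int\hat\omega^2\lesssim n\sum_Js_J^4\lesssim n\,\delta^{1+4\alpha}.$$
Substitute this into (13) and sum over the independent clients. The total divergence is $O(Nn^2\epsilon\,\delta^{1+4\alpha})$, and the same bound holds for model 2 by symmetry.

Choose the largest $\delta=2^{-j_*}$ for which this quantity is below a sufficiently small constant. Pinsker's inequality and the triangle inequality put the two data laws within total variation $1/2$. So, for some model and some choice of signs, the guess is wrong with probability at least $1/4$. Our choice of $\delta$ gives
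$$\epsilon\asymp(Nn^2)^{-(\beta-\alpha)_+/(1+3\alpha+\beta)},$$
which proves the first term.

### C.2. The Cost of Fitting the Heads

Let $V_1=V_2=C$, so that the encoder is known. In both classes, let $C$ have conditional mean $\sigma W(a)$ with all signs fixed. Keep $A$ uniform in class 0. In class 1, give it the density
$$\pi_u=1+\sigma\Delta^{\alpha+1/2}\sum_{J\in\mathcal J_j([0,1])}\xi_{u,J}\psi_J,\qquad\Delta=2^{-j},$$
with independent uniform signs $\xi_{u,J}$. For small $\sigma$, we have $\pi_u\in[1/2,3/2]$. Assumption 4.4 holds, and $\eta_u=\pi_u/(1+\pi_u)$.

Flipping one sign changes the data law by $O(n\Delta^{1+2\alpha})$ in KL divergence. Take $\Delta$ to be a sufficiently small constant multiple of $n^{-1/(1+2\alpha)}$. Every rule then misestimates each sign with probability at least $0.4$. Consequently, with probability at least $1/4$, it misestimates at least one fifth of the signs, of which there are order $N/\Delta$.

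Given $\hat\eta_u$, clip it to $[1/3,3/5]$, convert it to odds, and average over the known law of $C$ given $A$. This produces $\hat\pi_u$ with $\int(\hat\pi_u-\pi_u)^2\lesssim\mathrm{err}_u$. Estimate $\xi_{u,J}$ by the sign of $\int\hat\pi_u\psi_J$. By Bessel's inequality, each wrong sign contributes at least $\sigma^2\Delta^{1+2\alpha}$ to $\int(\hat\pi_u-\pi_u)^2$.

Hence, for some choice of signs,
$$\mathrm{Err}\gtrsim\Delta^{2\alpha}\asymp n^{-2\alpha/(1+2\alpha)}$$
with probability at least $1/4$. This completes the proof of Theorem 4.8. ∎
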